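# Projection-based Inference under a Sharp Condition on the Signal Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projection-based estimators in high-dimensional linear models are asymptotically normal when the number of nonzero coefficients is $o(\sqrt n/\log p)$. We replace this number by an effective sparsity $s_*$, which is computed from the sizes of the coefficients through a one-dimensional least squares problem. For Gaussian errors and sub-Gaussian designs with an unknown and unstructured covariance matrix, we construct an estimator that is asymptotically normal whenever $s_*$ is below $\sqrt n$ by a power of $\log p$. Conversely, no estimator is root-$n$ consistent when $s_*$ exceeds $\sqrt n$ by such a factor. Both results allow up to $n/(\log p)^{C_0}$ nonzero coefficients. We assume neither a gap between strong and weak signals nor that the strong signals can be selected.

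*Key words and phrases:* Confidence interval, debiased Lasso, minimax lower bound, total positivity, weak signals.

## 1 Introduction

Consider the linear model $Y=\mathbf X\beta+\epsilon$ with $n$ observations, $p\ge n$ covariates and $s_0$ nonzero coefficients. The debiased Lasso of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) is asymptotically normal if $s_0\log p=o(\sqrt n)$. Yi and Zhang (2022) reduced its bias by treating strong and weak signals separately. Their Theorem 1 keeps the same sparsity condition and assumes a gap between the two groups.

Cai and Guo (2017) showed that this sparsity condition cannot be essentially relaxed in the worst case when the design covariance is unknown; see Xie and Huang (2026) for general loadings. It can be relaxed if the relevant row of the precision matrix is known or very sparse (Javanmard and Montanari, 2018; Bellec and Zhang, 2022). It can also be relaxed if most signals are strong. Proposition 2 of Yi and Zhang (2022) bounds the bias through the number of weak signals. Li (2020) obtained such a bound by the bootstrap under an irrepresentable condition. Li et al. (2021) allowed $o(n/\log p)$ strong signals, provided that a screening step captures them. These last three results are the closest to ours, and all of them need the strong signals to be identified.

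We determine, up to logarithmic factors, which signal sizes permit root-$n$ inference. The answer is weaker than identification. For example, our intervals are valid in models where thresholding, even with almost $n$ false positives, misses $n^{0.79}$ signals. We impose no sparsity or incoherence on the covariance matrix or its inverse.

Several ingredients have precedents. Oscillating weights were used to count nonzero normal means by Jin (2008) and Carpentier and Verzelen (2019). Deriving a lower bound from the dual of a bias–variance problem follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). Our repeated projections on fresh data resemble the golfing scheme of Gross (2011). Revealing statistics gradually is related to Lei and Fithian (2018), and decorrelating them by added noise to Li and Fithian (2021).

Section 2 defines the effective sparsity. Section 3 gives the estimator and the main theorem, and Section 4 the converse. Section 5 lists the limitations. All proofs are in Section S1.

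*Notation.* Put $\ell=\log p$ and $\theta=\ell^{-2}$, and let $\phi$ be the standard normal density. We write $\|\cdot\|$ for the Euclidean, operator or $L^2$ norm, and $\|e\|_{(f)}$ for the norm of the $f$ entries of $e$ that are largest in modulus. For a matrix $L$, let
$$\|L\|_{[w]}=\max_{1\le f\le w}\ f^{-1/2}\max_{|F|,|G|\le f}\|L_{F,G}\|.$$
Throughout, $C_0$ is a sufficiently large absolute constant, $\bar s=\lfloor n/\ell^{C_0}\rfloor$ and $\rho=\sqrt{\bar s/n}$.

## 2 Effective sparsity

### 2.1 Setup

**Assumption 1.** The rows of $\mathbf X$ are i.i.d. with mean zero, sub-Gaussian norm at most a constant $\kappa$, and covariance $\Sigma$. The smallest eigenvalue $\Lambda_{\min}$ of $\Sigma$ is bounded away from zero. The error $\epsilon\sim N(0,\sigma^2I)$ is independent of $\mathbf X$. Both $\Sigma$ and $\sigma$ are unknown.

Let $\Omega=\Sigma^{-1}$, and let $\bar x_k=\sqrt{n\Lambda_{\min}}\,|\beta_k|/\sigma$ be the standardized size of $\beta_k$. An *envelope* is a nondecreasing function $m:[0,\infty)\to[n^{1/4},\infty)$ that equals an integer $s$ on $[\ell,\infty)$. It may depend on $n$.

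**Assumption 2.** For a given envelope $m$, we have $\#\{k:0<\bar x_k\le x\}\le m(x)$ for all $x\ge0$.

**Assumption 3.** $p\ge n$, $\log p=n^{o(1)}$ and $s\le\bar s$.

A constant envelope describes ordinary sparsity, and an envelope with one jump describes strong and weak signals.

### 2.2 Motivation and definition

Fix a unit vector $a$, for example the $j$th coordinate vector. For a direction $v$ and an initial estimator $\hat\beta$,
$$a^\top\hat\beta+\frac{v^\top(Y-\mathbf X\hat\beta)}n-a^\top\beta=\frac{v^\top\epsilon}n+y^\top(\beta-\hat\beta),\qquad y=\frac{\mathbf X^\top v}n-a .$$
Suppose that statistics $z_k\sim N(\pm\bar x_k,1)$ were available, and that a further projection turned $y_k$ into $y_kh(z_k)$. On average, the bias due to $\beta_k$ would be multiplied by $H(\pm\bar x_k)$, where $H=h*\phi$. Orthogonalizing against a selected set corresponds to $h_0=\mathbf 1_{[-t,t]}$. If $h$ takes both signs outside $[-t,t]$, the selected signals can also cancel the bias of the missed ones.

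Put $\bar m(x)=m((|x|-\theta)_+)$, where the small shift is a technical convenience, and put $W=p\phi+\bar m*\phi$. Define
$$J(t)=\min\Big\{\int_{|z|>t}h^2W+\int\bar m^2\,(h*\phi)^2:\ h\in L^2,\ h=1\text{ on }[-t,t]\Big\},\tag{2.1}$$
$$s_*^2=\inf_{0\le t\le\sqrt{2\ell}}\big\{pe^{-t^2/2}+J(t)\big\}.\tag{2.2}$$
The three terms measure false selections, variance and squared bias. We call $s_*$ the *effective sparsity*. Taking $t=0$ shows that $s_*^2\le p$. Taking $t=\sqrt{2\ell}$ and $h=h_0$ shows that $s_*=O(s\ell^{1/4})$. The next result shows that $s_*$ can be far smaller.

**Proposition 1.** *Suppose that Assumption 3 holds, and that $m=s_1$ on $[0,\tau)$ and $m=s$ on $[\tau,\infty)$. If $0<t\le\sqrt{2\ell}$, $T\ge3$ and $\tau\ge t+2T/\pi+2\sqrt{\log T}$, then for an absolute constant $C$,*
$$s_*\le C\ell^{1/4}\big(\sqrt p\,e^{-t^2/4}+\sqrt s+s_1+se^{-T^2/2}\big).$$

## 3 Methodology

Fix $t$ for which the expression in (2.2) is at most $2s_*^2$, and let $h$ solve (2.1). Put $w_0=\lfloor(\bar m*\phi)(t)\rfloor$, $D=\lceil\ell\rceil$ and $R=D(2D+1)$. Split the sample into folds $(\mathbf X^{(r)},Y^{(r)})$ for $0\le r\le R+1$. Folds $1,\dots,R+1$ have size $n_1=\lfloor n/\ell^7\rfloor$. Fold 0 holds the remaining $n_0=n\{1-O(\ell^{-5})\}$ observations, and $\hat\Sigma=\mathbf X^{(0)\top}\mathbf X^{(0)}/n_0$.

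### 3.1 Surrogate statistics

Let $\hat\beta$ be the least squares estimator over $s$-sparse vectors on fold $R+1$, and let $\hat\sigma^2$ be its mean squared residual. Let $M$ have the smallest operator norm among positive semidefinite matrices with
$$\|I-M\hat\Sigma\|_{[\bar s]}\le\ell/\sqrt n,\qquad\|M-M\hat\Sigma M\|_{[\bar s]}\le\ell/\sqrt n .\tag{3.1}$$
If there is no such matrix, the procedure returns zero. Put $B=I-M\hat\Sigma$ and $\varsigma=\hat\sigma\sqrt{\|M\|/n_0}$. Draw independent vectors $g\sim N(0,I-M/\|M\|)$ and $g'\sim N(0,I)$, and set
$$z=\frac{M\mathbf X^{(0)\top}(Y^{(0)}-\mathbf X^{(0)}\hat\beta)}{n_0\varsigma}+g+\ell^{-3}g' .$$
With $x=(\beta-\hat\beta)/\varsigma$ and $b=Bx$, the conditional mean of $z$ is $x-b$.

### 3.2 Iterated projection

Draw independent labels $c_1,\dots,c_p$ uniformly from $\{1,\dots,2R\}$. We maintain a set $A$, which starts as the support of $\hat\beta$. Round $r$ uses a function $h_r\in\{h_0,h\}$ and the weights
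$$\chi_{r,k}=\begin{cases}1,&|z_k|\le t\ \text{ or }\ c_k>r,\\ 2R\,h_r(z_k)-(2R-r),&|z_k|>t,\ c_k=r,\\ 0,&|z_k|>t,\ c_k<r.\end{cases}$$
Note that $E(\chi_{r,k}\mid z)=h_r(z_k)$. Let $Q_r$ be diagonal with entries $1-\chi_{r,k}\mathbf 1\{k\notin A\}$. Given a current matrix $L$ with $p$ columns, round $r$ computes projection directions
$$V_r\in\operatorname*{argmin}_V\Big\{\|LQ_r-V^\top\mathbf X^{(r)}/n_1\|_{[w]}+\max_l\|V_{\cdot,l}\|/n_1\Big\},\tag{3.2}$$
where $w=\bar s$ if the round uses $h_0$, and $w=w_0$ if it uses $h$. It then replaces $L$ by $LQ_r-V_r^\top\mathbf X^{(r)}/n_1$ and adds $\{k:|z_k|>t,\ c_k=r\}$ to $A$.

A *sweep* consists of the next $D$ rounds, run with a common function and started from a matrix $L_0$. Its output is the following estimate of $L_0x$, summed over these rounds:
$$\sum_rV_r^\top(Y^{(r)}-\mathbf X^{(r)}\hat\beta)/(n_1\varsigma).$$

The estimator is obtained in two steps.

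1. Run $D$ sweeps with $h_0$ and then $D$ sweeps with $h$, each started from $L_0=B$. After a sweep with output $\hat b$, add $\{k:|\hat b_k|>\theta/4\}$ to $A$. This step finds the coordinates at which $z$ is biased.
2. Let $v$ minimize $\|v\|^2/n_0+n_0\ell^{-2}\|y\|_\infty^2$ subject to $v^\top\mathbf X^{(0)}a=n_0$, where $y=\mathbf X^{(0)\top}v/n_0-a$. Run one sweep with $h$ from $L_0=y^\top$, and call its output $\hat e$. Set
$$\tilde\beta_a=a^\top\hat\beta+v^\top(Y^{(0)}-\mathbf X^{(0)}\hat\beta)/n_0-\varsigma\hat e .$$

For a coordinate vector $a$, the program for $v$ has the form used by Yi and Zhang (2022). The constraint for general $a$ is in the spirit of Cai, Cai and Guo (2021).

### 3.3 Asymptotic normality

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $s_*^2\le n/\ell^{C_0}$. Then, uniformly over these models and over unit vectors $a$,*
$$\tilde\beta_a-a^\top\beta=\frac{v^\top\epsilon^{(0)}}{n_0}+o_p\Big(\frac\sigma{\sqrt n}\Big),\qquad\frac{n_0(\tilde\beta_a-a^\top\beta)}{\hat\sigma\|v\|}\overset d\to N(0,1),$$
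*and $\|v\|^2/n_0\le a^\top\Omega a+o_p(1)$.*

Thus the asymptotic variance is at most the usual $\sigma^2a^\top\Omega a$. Proposition 1 gives an explicit case.

**Corollary 1.** *Fix $\alpha\in(1/2,1)$ and $\eta>0$. Let Assumption 1 hold with $p\ge n$ and $\log p=n^{o(1)}$. Suppose that $s_0\le n^\alpha$ and that all but $\sqrt n/\ell^{C_0}$ of the nonzero coefficients satisfy*
$$\bar x_k\ge\tau:=\sqrt{2\log(p/n)}+(2/\pi+\eta)\sqrt{(2\alpha-1)\log n}.$$
*Then the conclusions of Theorem 1 hold.*

For comparison, threshold statistics $N(\bar x_k,1)$ at $\sqrt{2\log(p/n)}$, which admits almost $n$ false positives. Of $n^\alpha$ signals of size $\tau$, the expected number missed is $n^{\alpha-(2/\pi+\eta)^2(\alpha-1/2)+o(1)}$. The exponent exceeds $1/2$ for small $\eta$. It tends to $1-2/\pi^2>0.79$ as $\alpha\to1$ and $\eta\to0$.

## 4 Necessity of the condition

**Theorem 2.** *Suppose that Assumption 3 holds and $s_*^2\ge n\ell^{C_0}$. Then every estimator $\check\beta_j$ of $\beta_j$ satisfies*
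$$\liminf_{n\to\infty}\ \sup\ \mathbb P\Big(|\check\beta_j-\beta_j|\ge\frac{s_*}{n\ell^{C_0/4}}\Big)\ge\frac12 .$$
*The supremum is over models with Gaussian design and Gaussian errors that satisfy Assumption 2, $\|\Sigma-I\|\le1/\ell$ and $|\sigma-1|\le1/\ell$.*

The displayed error is at least $\ell^{C_0/4}/\sqrt n$. Hence, for every envelope, root-$n$ inference is possible if $s_*\le\sqrt n\,\ell^{-C_0/2}$ and impossible if $s_*\ge\sqrt n\,\ell^{C_0/2}$.

## 5 Concluding remark

The theorems leave open a window of polylogarithmic width. When $s_0\log p=o(\sqrt n)$, the classical estimators apply inside this window as well. Yi and Zhang (2022) allow sub-Gaussian errors and faster growth of $p$, and we do not improve their theorem in those cases. Our estimator is randomized and uses the envelope. Its initial fit and the norms $\|\cdot\|_{[w]}$ involve searches over subsets, so we do not claim a polynomial running time.

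## S1 Technical Details

We write $U\lesssim U'$ if $U\le\ell^CU'$ for large $n$, where $C$ is an absolute constant that does not depend on $C_0$. Constants depending on $\kappa$ and $\Lambda_{\min}$ are absorbed in a factor $\ell$. For random quantities, such a statement may fail with probability $O(\ell^{-3})$. We use $O(\ell^2)$ such statements, so all of them hold with probability tending to one. The constant $C_0$ is chosen last. Therefore $U\lesssim\rho U'$ implies $U\le\ell^{-10}U'$.

### S1.1 Concentration and approximation inequalities

**Lemma 1.** *Let $\mathbf X'$ be a fold with $n'$ rows, and put $\hat\Sigma'=\mathbf X'^\top\mathbf X'/n'$. Let $P$ and $P'$ be matrices independent of $\mathbf X'$, with at most $p$ rows and columns. For $w\le\bar s$, put $\omega=\max_{|F|\le w}\|P_{F,\cdot}\|$. With probability $1-O(1/p)$,*
$$\|P(\hat\Sigma'-\Sigma)P'\|_{[w]}\le C_\kappa\,\omega\|P'\|\sqrt{\ell/n'},\qquad\max_l\|\mathbf X'P_{l,\cdot}^\top\|\le C_\kappa\,\omega\sqrt{n'}.$$

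*Proof of Lemma 1.* For $f$-sparse unit vectors $d$ and $d'$, the quantity $d^\top P(\hat\Sigma'-\Sigma)P'd'$ is an average of independent centered variables with sub-exponential norm $O(\kappa^2\omega\|P'\|)$. Since $f\ell\le n'$, Bernstein's inequality (Vershynin, 2010, Proposition 5.16) bounds it by $C_\kappa\omega\|P'\|\sqrt{f\ell/n'}$ with probability at least $1-p^{-5f}$. Take a union bound over $f\le w$, over the supports, and over $1/4$-nets of size $9^f$. The second bound follows in the same way. $\square$

**Lemma 2.** *(a) For $f\le w$, $\ \|Ld\|_{(f)}\le\|L\|_{[w]}(\sqrt f\|d\|+\|d\|_1)$.*

*(b) Suppose that $\|e\|_{(f)}\lesssim\rho\sqrt f+\Theta$ for all $f\le w$, where $\Theta\lesssim\rho\sqrt w$. Then fewer than $w$ entries of $e$ exceed $\theta/8$ in modulus, and these entries have Euclidean norm $\lesssim\Theta$.*

*Proof of Lemma 2.* For (a), sort $d$ by modulus and cut it into blocks of length $f$. The norms of the blocks sum to at most $\|d\|+\|d\|_1/\sqrt f$.

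For (b), let $f$ be the smaller of $w$ and the number of such entries. Since $\|e\|_{(f)}\ge\theta\sqrt f/8$, the term $\rho\sqrt f$ can be absorbed in the left side. This gives $\|e\|_{(f)}\lesssim\Theta$ and $f\lesssim\rho^2w$, so $f<w$. $\square$

**Lemma 3.** *Let $F=\psi*\phi$ with $\|\psi\|\le p^3$. Let $I$ be an interval with $1/\ell\le|I|\le1$, and let $u$ lie within distance $2\theta|I|$ of $I$. Then $|F(u)|\lesssim\int_I|F|+p^{-2}$.*

*Proof of Lemma 3.* We have $|F^{(k)}|\le\|\psi\|\|\phi^{(k)}\|\le p^3\sqrt{k!}$. So, on an interval of length 2 containing $I$ and $u$, the function $F$ is within $p^{-2}$ of a Taylor polynomial $P$ of degree $k=\lceil\ell\rceil$. Nikolskii's inequality gives $\sup_I|P|\le Ck^2|I|^{-1}\int_I|P|$. Chebyshev's bound on the growth of polynomials gives $|P(u)|\le e^{2k\sqrt{2\theta}}\sup_I|P|$, and this factor is bounded. $\square$

### S1.2 Technical details in Section 2

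We have $1\le W\le2p$. Since $|\phi'(u)|\le\ell\phi(u)$ for $|u|\le\ell$ and the remaining tail is negligible,
$$|W'|\le2\ell W.\tag{S1}$$
Also, $\bar m*\phi$ is even and nondecreasing on $[0,\infty)$, because $s-\bar m$ and $\phi$ are symmetric and unimodal.

Problem (2.1) is strictly convex and coercive, so its solution is unique and even. Comparison with $h_0$ gives $J(t)\le2ts^2$. Hence Lemma 3 applies to the functions $H$ and $N$ below.

**Lemma 4.** *Let $0<t\le\sqrt{2\ell}$, and let $h$ solve (2.1). Put $J=J(t)$, $H=h*\phi$, $\nu=\bar m^2H$ and $N=\nu*\phi$.*

*(a) $hW=-N$ on $\{|z|>t\}$, and*
$$\int_{-t}^tN=J,\qquad\int_{|z|>t}N^2/W\le J,\qquad\int\nu^2/\bar m^2\le J.$$

*(b) $h^2W\lesssim J+1$ on $\{|z|>t\}$, and $m(|u|+\theta)|H(u)|\lesssim\sqrt{J+1}$ for all $u$.*

*(c) $N\ge0$ on $[-t,t]$. If $t\ge1$, then also $N\lesssim J+1$ there.*

*Proof of Lemma 4.* The first identity in (a) is the first order condition. It gives $J=\int_{|z|>t}h^2W+\int hN=\int_{-t}^tN$. The other two integrals in (a) are the two terms of $J$.

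For the first bound in (b), apply Lemma 3 to $N$ on $[|z|,|z|+1/\ell]$, and use (S1), (a) and the Cauchy–Schwarz inequality. For the second, apply Lemma 3 to $H$ on $[|u|+2\theta,|u|+2\theta+1]$, where $\bar m\ge m(|u|+\theta)$.

For (c), we use the variation diminishing property of the Gaussian kernel (Karlin, 1968, Chapter 5, Theorem 3.1). If a bounded, piecewise continuous function $\psi$ has finitely many sign changes, then $\psi*\phi$ has at most as many. If the two numbers are equal, the signs occur in the same order.

First solve (2.1) under the extra constraint that $h=0$ outside $[-U,U]$, where $U>t$. Then $hW=-N$ on $\{t<|z|<U\}$, and $\int_{-t}^tN$ equals the minimum, which is positive. The function $N$ is even and analytic, so it has a finite number $k$ of sign changes in $(t,U)$. Consequently $h$ has at most $2k+2$ sign changes.

Suppose that $N$ changes sign in $(-t,t)$. By symmetry it does so at least twice, and so it has at least $2k+2$ sign changes in $(-U,U)$. The number of sign changes cannot increase along $h,H,\nu,N$. All four numbers therefore equal $2k+2$, and $h$ and $N$ have the same last sign. Moreover $N$ has no sign change in $[U,\infty)$, so its last sign is its sign just to the left of $U$. There $h=-N/W$, which is a contradiction. Hence $N\ge0$ on $[-t,t]$.

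The constrained solutions are Hilbert space projections onto increasing affine subspaces whose union is dense in the feasible set of (2.1). As $U\to\infty$ they converge to $h$ in $L^2$, and the corresponding functions $N$ converge uniformly. This proves the nonnegativity. The upper bound then follows from Lemma 3 and (a). $\square$

*Proof of Proposition 1.* Split $\nu=\nu_-+\nu_0+\nu_+$ at the points $\pm(\tau+\theta)$, and split $N$ accordingly. By Lemma 4(a), $\|\nu_0\|\le s_1\sqrt J$ and $\|\nu_+\|\le s\sqrt J$. Put $\mu=\|N_+\|+e^{-T^2/2}\|\nu_+\|$.

The function $F(\zeta)=\int e^{i\zeta(x-\tau)}\nu_+(x)\,dx$ belongs to the Hardy space $H^2$ of the upper half-plane. Let $\Psi$ be the outer function with boundary modulus $e^{q(\omega)}$, where $q(\omega)=\min(\omega^2,T^2)/2$. By Plancherel's theorem, $F/\Psi$ has $L^2$ norm at most $\sqrt{2\pi}\mu$ on the real line. The same bound then holds on every horizontal line above it.

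Since $q(\omega)-\omega^2/2$ is concave and $0\le q\le T^2/2$, we have $q(\omega+\xi)+q(\omega-\xi)-2q(\omega)\le\min(\xi^2,T^2)$. The Poisson formula gives
$$\log|\Psi(\omega+i\lambda)|\le q(\omega)+\frac\lambda\pi\int_0^\infty\frac{\min(\xi^2,T^2)}{\xi^2}d\xi=q(\omega)+\frac{2T\lambda}\pi .$$
For $z\le t$, write $N_+(z)=(2\pi)^{-1}\int F(\zeta)e^{-\zeta^2/2+i\zeta(\tau-z)}d\zeta$ along the line $\operatorname{Im}\zeta=\tau-2T/\pi-z$. The Cauchy–Schwarz inequality yields
$$|N_+(z)|\le\mu\sqrt T\exp\{-(\tau-2T/\pi-z)^2/2\}.$$
So the $L^2$ norm of $N_+$ on $(-\infty,t]$ is at most $\mu T^{-3/2}\le\mu/4$. By symmetry, the same holds for $N_-$ on $[-t,\infty)$.

On $(t,\infty)$ we have $N_+=N-N_0-N_-$ and $W\le pe^{-t^2/2}+s$. With Lemma 4(a), this gives
$$\mu\le\mu/2+\sqrt J\big\{(pe^{-t^2/2}+s)^{1/2}+s_1+se^{-T^2/2}\big\}.$$
Finally, $J=\int_{-t}^tN\le\sqrt{2t}\,(\mu/2+s_1\sqrt J)$. The last two inequalities bound $\sqrt J$, and (2.2) gives the result. $\square$

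### S1.3 Technical details in Section 3

In this subsection $pe^{-t^2/2}+J(t)\le3\bar s$. Put $K=\sqrt{\bar s/w_0}\ge1$. Since $W\ge w_0$ on $\{|z|>t\}$, Lemma 4(b) gives $\sup|h|\lesssim K$. Let
$$\mathcal S=\operatorname{supp}\beta\setminus\operatorname{supp}\hat\beta,\qquad\mathcal B=\{k:|b_k|>\theta/2\},\qquad\Phi=\|b_{\mathcal B\setminus A}\|.$$

**Lemma 5.** *(a) $|\hat\sigma/\sigma-1|\lesssim\rho$, $\ \sigma/\sqrt n\lesssim\varsigma\le\{1+O(\ell^{-5})\}\sigma/\sqrt{n\Lambda_{\min}}$, and $\|x\|^2+\|x\|_1\lesssim s$.*

*(b) Fewer than $\bar s$ entries of $b$ exceed $\theta/8$ in modulus, and $\|b_{\mathcal B}\|^2\le\bar s$.*

*(c) Given $\mathbf X^{(0)}$ and fold $R+1$, we have $z=x-b+\xi+\ell^{-3}g'$ with $\xi\sim N(0,\Xi)$. Every submatrix of $\Xi-I$ with $\lesssim\bar s$ rows and columns has norm $\lesssim\rho$.*

*Proof of Lemma 5.* By the definition of $\hat\beta$, the norm $\|\mathbf X^{(R+1)}(\hat\beta-\beta)\|$ is at most twice the largest norm of a projection of $\epsilon^{(R+1)}$ onto the span of $2s$ columns. This is $\lesssim\sigma\sqrt s$ by a union bound. The bound on $\hat\sigma$ follows, and Lemma 1 gives $\|\hat\beta-\beta\|^2\lesssim\sigma^2s/n$.

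By Lemma 1, $\Omega$ satisfies (3.1), so $\|M\|\le1/\Lambda_{\min}$. Together with (3.1), the inequality $(M\hat\Sigma)_{11}^2\le(M\hat\Sigma M)_{11}\hat\Sigma_{11}$ bounds $\|M\|$ away from zero. This proves (a).

Lemma 2(a) gives $\|b\|_{(f)}\lesssim\rho\sqrt f+s/\sqrt n$, and (b) follows from Lemma 2(b). For (c), use (3.1) in the identity $\Xi-I=\{(\sigma/\hat\sigma)^2M\hat\Sigma M-M\}/\|M\|$. $\square$

From now on we condition on $\mathbf X^{(0)}$ and fold $R+1$. The next lemma makes the statistics on $\mathcal S$ exactly independent.

**Lemma 6.** *On an enlarged probability space, there is a $\sigma$-field $\mathcal F$ such that $(\mathcal F,z)$ is independent of the labels and of folds $1,\dots,R$. There are also an $\mathcal F$-measurable set $\Gamma\subset\mathcal S^c$ and $\mathcal F$-measurable numbers $u_k$, $k\in\mathcal S$, with the following properties.*

*(a) $z_\Gamma$ is $\mathcal F$-measurable. On an event in $\mathcal F$ of probability $1-O(\ell^{-3})$, we have $|\Gamma|\lesssim\bar s$ and $|u_k-x_k+b_k|\le\theta/4$ for $k\in\mathcal S$, and the $z_k$, $k\in\mathcal S$, are independent $N(u_k,1)$ given $\mathcal F$.*

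*(b) With probability $1-O(\ell^{-3})$, $|z_k|\le t$ for all $k\notin\mathcal S\cup\Gamma$.*

*Proof of Lemma 6.* Put $P=\Xi_{\cdot,\mathcal S}\Xi_{\mathcal S,\mathcal S}^{-1}$ and $\xi^\perp=\xi-P\xi_{\mathcal S}$, which is independent of $\xi_{\mathcal S}$. Define
$$\Gamma=\{k\notin\mathcal S:|x_k-b_k+\xi_k^\perp|>t-\theta\}.$$
For $k\notin\mathcal S$, the variable $(P\xi_{\mathcal S})_k+\ell^{-3}g'_k$ is centered normal with variance at most $2\ell^{-6}$. A union bound gives (b).

All but $3\bar s$ indices have $x_k=0$ and $|b_k|\le\theta$. Each of these lies in $\Gamma$ with probability $O(e^{-t^2/2})$, because $\operatorname{var}(\xi_k^\perp)\le1+\ell^{-10}$. Markov's inequality gives $|\Gamma|\lesssim\bar s$, and then $\|P_{\Gamma,\cdot}\|\lesssim\rho$ by Lemma 5(c).

Given such a $\xi^\perp$, the set $\Gamma$ is fixed and $(z_{\mathcal S},z_\Gamma)$ is Gaussian. The conditional covariance of $z_{\mathcal S}$ given $z_\Gamma$ is
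$$\big(\Xi_{\mathcal S,\mathcal S}^{-1}+\ell^6P_{\Gamma,\cdot}^\top P_{\Gamma,\cdot}\big)^{-1}+\ell^{-6}I\succeq I .$$
We may therefore write $z_{\mathcal S}=u+\zeta$, jointly Gaussian given $\xi^\perp$, with $\zeta\sim N(0,I)$ independent of $\mathcal F=\sigma(\xi^\perp,z_\Gamma,u)$. Each $u_k$ has mean $x_k-b_k$ and variance $\operatorname{var}(z_k)-1\le2\ell^{-6}$. A union bound completes the proof. $\square$

By Lemma 6(b), we may analyze the procedure with $z_k$ replaced by zero for $k\notin\mathcal S\cup\Gamma$. Define
$$E_1=\sum_{k\in\mathcal S\setminus A}|x_k|\,|(h_r*\phi)(u_k)|,\qquad E_2=\sum_{k\in\mathcal S\setminus A}x_k^2\{1+(h_r^2*\phi)(u_k)\},$$
$$E_3=\sum_{k\notin A}\{1+h_r(z_k)^2\}\mathbf 1\{|z_k|>t\}.$$

**Lemma 7.** *The following bounds hold simultaneously for all $A\supset\operatorname{supp}\hat\beta$.*

*(a) For $h_r=h_0$: $\ E_1\lesssim w_0+\Phi^2$ and $E_2+E_3\lesssim\bar s$.*

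*(b) For $h_r=h$: $\ E_1\lesssim\sqrt{\bar s}+K\Phi^2$ and $E_2+E_3\lesssim\bar s+K^2\Phi^2$.*

*Proof of Lemma 7.* If $k\in\mathcal S\setminus\mathcal B$ and $|u_k|\le\ell$, then $\bar x_k\le|u_k|+\theta$ by Lemmas 5(a) and 6(a). By Assumption 2, the $i$th smallest $|u_k|$ on $\mathcal S\setminus\mathcal B$ satisfies $m(|u_k|+\theta)\ge i$. Thus $\sum_{\mathcal S\setminus\mathcal B}1/m(|u_k|+\theta)\lesssim1$.

We also have $m(|u|+\theta)\phi(z-u)\lesssim(\bar m*\phi)(z)$ for all $u$ and $z$. If $|z-u|\le\ell$, this follows by restricting the convolution to an interval of length $\theta$ that starts $2\theta$ further from the origin than $u$. Otherwise the left side is at most one. With Lemma 4(b), we obtain
$$\sum_{k\in\mathcal S\setminus\mathcal B}|H(u_k)|\lesssim\sqrt{\bar s},\qquad\sum_{k\in\mathcal S\setminus\mathcal B}\phi(z-u_k)\lesssim(\bar m*\phi)(z).\tag{S2}$$

To bound $E_1$ and $E_2$, split $\mathcal S\setminus A$ into three groups.

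1. If $|u_k|>3\ell$, then $(h_0*\phi)(u_k)\le p^{-2}$. Since $W\ge s/2$ on $\{|z|\ge2\ell\}$, Lemma 4(b) gives $|H(u_k)|\lesssim\sqrt{\bar s}/s$ and $(h^2*\phi)(u_k)\lesssim\bar s/s$. Now use $\|x\|_1+\|x\|^2\lesssim s$.
2. If $|u_k|\le3\ell$ and $k\notin\mathcal B$, then $|x_k|\le4\ell$. Now use (S2), $\int_{-t}^t\bar m*\phi\lesssim w_0$ and $\int_{|z|>t}h^2W\le3\bar s$.
3. If $|u_k|\le3\ell$ and $k\in\mathcal B$, then $|x_k|+x_k^2\lesssim b_k^2$. Now use $|h_0|\le1$ and $|h|\lesssim K$.

For $h_0$ we have $E_3\le|\mathcal S|+|\Gamma|\lesssim\bar s$. For $h$, the set $\mathcal B\setminus A$ has $\lesssim\Phi^2$ elements and contributes $\lesssim K^2\Phi^2$. The sum over $\mathcal S\setminus\mathcal B$ has conditional mean $\lesssim\bar s$ by (S2). Every other $k\notin A$ has $x_k=0$ and $|b_k|\le\theta/2$. The original $z_k$ then has density $O(\phi)$ on $[-\ell,\ell]$ and mass at most $p^{-3}$ elsewhere. The sum over all such indices has mean $\lesssim1+\int_{|z|>t}(1+h^2)p\phi\lesssim\bar s$. Markov's inequality finishes the proof. $\square$

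**Lemma 8.** *Suppose that a sweep starts with $|A|\lesssim\bar s$, $\Phi^2\le w$ and $\|L_0\|_{[w]}\lesssim n^{-1/2}$. Let $e$ be $L_0x$ minus its output, and evaluate $E_1$ at the start of the sweep. Then*
$$\|e\|_{(f)}\lesssim\rho\sqrt f+E_1/\sqrt n\qquad\text{for all }f\le w.$$

*Proof of Lemma 8.* Index the matrices of the sweep by $i=1,\dots,D$, and let $L_i$ be the current matrix after its $i$th round. Telescoping gives
$$e=\sum_{i=1}^DL_{i-1}(I-Q_i)x+L_Dx-\sum_{i=1}^D\frac{V_i^\top\epsilon^{(i)}}{n_1\varsigma}.\tag{S3}$$
During the sweep $A$ grows by at most $|\mathcal S|+|\Gamma|$, while $\Phi$ and $E_1$ do not increase. We treat (S3) in two steps.

1. By Lemma 7, $\sqrt w\|Q_i\|+\|Q_i\|_F\lesssim\sqrt{\bar s}$ for both choices of the function, where $\|\cdot\|_F$ is the Frobenius norm. Since $\|Q_id\|_1\le\|Q_i\|_F\|d\|$, Lemma 2(a) gives
$$\max_{|F|\le w}\|(L_{i-1}Q_i)_{F,\cdot}\|\lesssim\sqrt{\bar s}\,\|L_{i-1}\|_{[w]}.$$
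The fold of this round is independent of $L_{i-1}Q_i$. Evaluate (3.2) at $V=\mathbf X^{(i)}\Omega Q_iL_{i-1}^\top$, and apply Lemma 1 with $P=L_{i-1}Q_i\Omega$. This gives
$$\|L_i\|_{[w]}+\max_l\|(V_i)_{\cdot,l}\|/n_1\lesssim\rho\|L_{i-1}\|_{[w]}.$$
In particular $\|L_i\|_{[w]}\le3^{-i}\|L_0\|_{[w]}$. Hence $\|L_Dx\|_\infty\lesssim\rho$. As $V_i$ is independent of $\epsilon^{(i)}$, the last sum in (S3) also has maximum norm $\lesssim\rho$.

2. Consider the $i$th round, with overall number $r$. Let $o_k=(c_k,z_k)$ if $c_k<r$ and $|z_k|>t$, and let $o_k=\emptyset$ otherwise. Let $\mathcal G$ be generated by $\mathcal F$, the folds of the earlier rounds, the labels outside $\mathcal S$, and $(o_k)_{k\in\mathcal S}$. The earlier rounds use $z$ and the labels only through the $o_k$. So $L_{i-1}$ and the current set $A$ are $\mathcal G$-measurable.

   Each $o_k$ is a function of $(z_k,c_k)$. By Lemma 6, the pairs $(z_k,c_k)$, $k\in\mathcal S$, therefore remain independent given $\mathcal G$. Moreover $\chi_{r,k}=0$ unless $o_k=\emptyset$, and $\mathbb P(o_k=\emptyset\mid\mathcal F)\ge1/2$. It follows that
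$$E(\chi_{r,k}\mid\mathcal G)=\frac{\mathbf 1\{o_k=\emptyset\}\,(h_r*\phi)(u_k)}{\mathbb P(o_k=\emptyset\mid\mathcal F)},\qquad E(\chi_{r,k}^2\mid\mathcal G)\lesssim1+(h_r^2*\phi)(u_k).$$

   The vector $(I-Q_i)x$ has entries $x_k\chi_{r,k}$ on $\mathcal S\setminus A$ and vanishes elsewhere. Write it as $d+d'$, where $d$ is its conditional mean. Then $\|d\|_1\le2E_1$ and $\|d\|^2+E(\|d'\|^2\mid\mathcal G)\lesssim E_2\lesssim\bar s$. Lemma 2(a) gives $\|L_{i-1}d\|_{(f)}\lesssim\rho\sqrt f+E_1/\sqrt n$.

   Nemirovski's inequality (Dümbgen et al., 2010) states that $E\|\sum_kU_k\|_\infty^2\le C\ell\sum_kE\|U_k\|_\infty^2$ for independent centered vectors in dimension at most $p$. The entries of $L_{i-1}$ are $\lesssim n^{-1/2}$, so $E(\|L_{i-1}d'\|_\infty^2\mid\mathcal G)\lesssim\rho^2$. Markov's inequality gives $\|L_{i-1}d'\|_\infty\lesssim\rho$.

Summing over the $D$ rounds proves the lemma. $\square$

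*Proof of Theorem 1.* Consider a sweep in Step 1 that starts with $|A|\lesssim\bar s$ and $\Phi^2\le w$. Lemma 7 gives
$$E_1/\sqrt n\lesssim\rho(\sqrt{w_0}+\Phi)\quad\text{for }h_0,\qquad E_1/\sqrt n\lesssim\rho(1+\Phi)\quad\text{for }h.$$
Both bounds are $\lesssim\rho\sqrt w$. So Lemmas 8 and 2(b) apply to $e=b-\hat b$.

An index added to $A$ after the sweep has $|b_k|>\theta/8$ or $|e_k|>\theta/8$. There are at most $2\bar s$ of these, and so $|A|\lesssim\bar s$ throughout. An index of $\mathcal B$ that stays outside $A$ has $|e_k|\ge|b_k|/2>\theta/8$. Hence the new value $\Phi'$ of $\Phi$ is $\lesssim E_1/\sqrt n$, and therefore
$$\Phi'\le(\sqrt{w_0}+\Phi)/10\quad\text{for }h_0,\qquad\Phi'\le\theta(1+\Phi)/10\quad\text{for }h.$$

Initially $\Phi^2\le\bar s$ by Lemma 5(b). After the $D$ sweeps with $h_0$ we have $\Phi\le\sqrt{w_0}/9+10^{-D}\sqrt{\bar s}\le\sqrt{w_0}$. This is the condition needed for the sweeps with $h$. After $D$ of those we have $\Phi<\theta/2$, which means that $\mathcal B\subset A$ and $\Phi=0$.

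In Step 2, the vector $\mathbf X^{(0)}\Omega a/(a^\top\hat\Sigma\Omega a)$ is feasible. We have $a^\top\hat\Sigma\Omega a=1+O_p(n^{-1/2})$ and, by Lemma 1, $\|\hat\Sigma\Omega a-a\|_\infty=O_p(\sqrt{\ell/n})$. Its objective value is thus $a^\top\Omega a+o_p(1)$. This proves the bound on $\|v\|^2/n_0$ and shows that $\|y^\top\|_{[w]}=\|y\|_\infty\lesssim n^{-1/2}$ with probability tending to one.

Lemma 8 with $f=1$ and $E_1\lesssim\sqrt{\bar s}$ now gives $|y^\top x-\hat e|\lesssim\rho$. The expansion follows from
$$\tilde\beta_a-a^\top\beta=v^\top\epsilon^{(0)}/n_0+\varsigma(y^\top x-\hat e).$$
The constraint on $v$ gives $\|v\|\ge n_0/\|\mathbf X^{(0)}a\|$, so $\sqrt n/\|v\|=O_p(1)$. Since $v$ depends only on $\mathbf X^{(0)}$, the ratio $v^\top\epsilon^{(0)}/(\sigma\|v\|)$ is standard normal. Lemma 5(a) and Slutsky's theorem complete the proof. $\square$

*Proof of Corollary 1.* Use the envelope of Proposition 1 with $s=\lceil n^\alpha\rceil$ and $s_1=\sqrt n/\ell^{C_0}$. Take $t^2=2\log(p/n^{1-\delta})$ and $T^2=(2\alpha-1+2\delta)\log n$. For a small enough constant $\delta>0$, the condition on $\tau$ holds for large $n$. Proposition 1 then gives $s_*=O(\ell^{1/4}s_1)$, and Theorem 1 applies. $\square$

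### S1.4 Technical details in Section 4

We first turn the solution of (2.1) into a perturbation that cannot be detected.

**Lemma 9.** *Under the conditions of Theorem 2, there are a signed measure $\Delta$ and a measure $G\ge|\Delta|$ on $\mathbb R$ such that*

*(a) $G\{|u|\le x+\theta/2\}\le m(x)/10$ for all $x\ge0$, and $\int u^2dG\le s$;*

*(b) $\int(\Delta*\phi)^2/(p\phi+G*\phi)\to0$;*

*(c) $s_*\lesssim\int u\,d\Delta$.*

*Proof of Lemma 9.* Since $n\le s_*^2\le p$, we can choose $t\in[2,\sqrt{2\ell}]$ with $pe^{-t^2/2}=s_*^2/10$. Then $J=J(t)\ge0.9s_*^2$. Let $\nu$ and $N$ be as in Lemma 4. On $[-t,t]$ we have $W\ge s_*^2/30$, so parts (a) and (c) of that lemma give
$$\int N^2/W\lesssim J^2/s_*^2.\tag{S4}$$

Put $\lambda=\ell^{-6}$ and $c=\sqrt{1-\lambda}$. Let $\nu_1$ be the image of $e^{-\lambda u^2/2}\nu(u)\,du$ under $u\mapsto cu$. Completing the square gives $(\nu_1*\phi)(z)=e^{-\lambda z^2/2}N(cz)$. By Lemma 4 and the Cauchy–Schwarz inequality,
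$$c\,\nu_1(\mathbb R)\ge\{1-o(1)\}J-\sqrt J\,(s_*^2/10+2s\ell^3)^{1/2}\ge J/2 .$$
Let $\nu_2$ be the translate of $\nu_1$ by $\ell^{-3}$, minus $\nu_1$. Then $\int u\,d\nu_2\ge\ell^{-3}J/2$. For a large absolute constant $C_1$, define
$$\Delta=\ell^{-C_1}(s_*/J)\,\nu_2,\qquad G=|\Delta|+\ell^{-10}\bar m(u)e^{-\lambda u^2/4}du .$$
Property (c) is immediate.

For (a), Lemma 4(a) and the Cauchy–Schwarz inequality give
$$\int_{|u|\le x+\theta}(1+u^2)e^{-\lambda u^2/2}|\nu(u)|\,du\lesssim m(x)\sqrt J .$$
The scaling and the translation move each point of $[-3\ell,3\ell]$ by less than $\theta/2$, and $m$ is constant beyond $\ell$. Since $s_*\le2\sqrt J$, property (a) follows for large $C_1$.

For (b), restricting the convolution to $|u-z|\le\ell$ shows that $e^{-\lambda z^2/2}W(z)\lesssim(p\phi+G*\phi)(z)$. Also $W(cz)$ and $W(cz-c\ell^{-3})$ are $O(W(z))$. This follows from (S1) if $|z|\le3\ell$, and otherwise all three values are of order $s$. By (S4), the integral in (b) is $\lesssim\ell^{-2C_1}$, with an implied power that does not depend on $C_1$. $\square$

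*Proof of Theorem 2.* For $k\ne j$, draw independent pairs $(\gamma_k,\delta_k)$ from one of the two laws
$$\pi_\pm=\Big(1-\frac{G(\mathbb R)}{p-1}\Big)\mathsf D_{(0,0)}+\frac{\mathsf D_1\otimes(G\pm\Delta)+\mathsf D_{-1}\otimes(G\mp\Delta)}{2(p-1)},$$
where $\mathsf D$ denotes a point mass. Put $n'=n+n^{3/4}$. Let $X_j$, $Y$ and $Z_k$, $k\ne j$, be independent $N(0,I_n)$ vectors, and define the other columns of $\mathbf X$ by
$$X_k=(\gamma_kX_j+\delta_kY)/\sqrt{n'}+Z_k .$$
Given the pairs, the rows of $(\mathbf X,Y)$ are i.i.d. Gaussian. Computing the conditional law of $Y$ shows that they follow the linear model with
$$\sigma^2=(1+\|\delta\|^2/n')^{-1},\qquad\beta_k=\sigma^2\delta_k/\sqrt{n'}\ \ (k\ne j),\qquad\beta_j=-\sigma^2\gamma^\top\delta/n' .$$
We verify three facts about these priors.

1. *The models are admissible with probability tending to one.* Lemma 9(a) gives $\|\gamma\|^2+\|\delta\|^2=O_p(s)$. Hence $\|\Sigma-I\|+|\sigma-1|=O_p(\rho)$, and $\bar x_k=|\delta_k|\{1+O_p(\rho)\}$ uniformly in $k\ne j$. Apply Chernoff's bound at the $O(\log n)$ dyadic values of $m$, using $m\ge n^{1/4}$. It gives $\#\{k:0<|\delta_k|\le x+\theta/2\}\le m(x)/2$ for all $x$. Assumption 2 follows, with room for the index $j$.

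2. *The targets are separated.* Under $\pi_\pm$, the sum $\gamma^\top\delta$ has mean $\pm\int u\,d\Delta$ and variance at most $s\le n$. By Lemma 9(c), for large $C_0$ we have $\mp\beta_j>s_*/(n\ell^{C_0/4})$ with probability tending to one.

3. *The two mixtures merge.* The matrix $O=(X_j,Y)$ has the same law under both priors. Given $O$, the other columns are independent. A sufficient statistic for $X_k$ is bivariate normal with mean $(\gamma_k,\delta_k)$ and covariance $n'(O^\top O)^{-1}$. With probability tending to one, this covariance dominates $I_2$. Adding independent noise cannot increase total variation, so it suffices to treat covariance $I_2$.

   The two mixture densities at $(u,z)$ then differ by $\{\phi(u-1)-\phi(u+1)\}(\Delta*\phi)(z)/(p-1)$. Their sum is at least a constant multiple of $\phi(u)(p\phi+G*\phi)(z)/p$. By Lemma 9(b), their squared Hellinger distance is $o(1/p)$. The total variation distance between the $(p-1)$-fold products therefore tends to zero.

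If an estimator violated the theorem, then by facts 1 and 2 its sign would test $\pi_+$ against $\pi_-$ with the sum of the error probabilities bounded away from one along a subsequence. This contradicts fact 3. $\square$
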